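# Observational Learning Without Identification

Claude

*Autonomous unpublished manuscript*

Abstract— **We study sequential observational learning about a binary state when private beliefs are unbounded and the population shares of $T$ types are unknown. Such uncertainty produces confounded beliefs, at which the next action has the same distribution in both states. We show that Bayesian agents can learn the state even when these beliefs exist. Suppose that every type uses each of $k$ actions, with distinct cutoffs. If $k\ge 1+4T/5$, then for a residual set of smooth type-specific signal distributions, learning is complete under every prior that has a density. This covers two types with three actions, as well as economies with fewer actions than types. The linear order cannot be improved: if $k\le T/2$, there is an open set of economies in which some prior with a density, correlating the shares with the state, prevents learning. We also exhibit three types that secure complete learning under every prior with a density and all positive continuous signal densities, whatever other types are present, provided the others avoid two particular actions. The mechanism is that an agent's own type is evidence about the population. Sampling noise keeps changing the weight of this evidence, and the resulting changes in behavior reveal the state.**

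## I. Introduction

A crowded restaurant may have a good kitchen, or it may have easily pleased neighbors. An observer who does not know the tastes of a population can often explain its choices in either way. It is natural to conclude that a society in this position cannot aggregate the information of its members.

The standard setting for this question is the sequential model of Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2]. Smith and Sørensen [3] showed that unbounded private beliefs rule out incorrect herds, but that heterogeneous preferences allow *confounded learning*, in which actions respond to private signals and yet say nothing about the state. When type shares are known, the public belief is a single number, and a count of equations makes confounding with more than two actions exceptional. Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [4] made the shares unknown. With two types, two actions, and a two-point prior, they found that learning fails when preferences are far apart, and they suggested that their results extend to larger action spaces.

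A prior with a density appears to make matters worse. Each state can then be paired with its own estimate of the shares. With $T$ types and $k$ actions, confounding amounts to $k-1$ equations in $2T-1$ unknowns, so counting cannot exclude it unless $k>2T$. If $T\ge k$, a whole open set of action frequencies may be consistent with both states, given the agents' decision rules.

In this paper, we show that this failure of identification need not be a failure of learning. Assume that the prior has a density and that every type uses every action, with distinct cutoffs. Theorem 1 shows that learning is complete for generic type-specific signal distributions whenever $k\ge1+4T/5$. Thus three actions suffice for two types, and nine suffice for ten. Theorem 2 needs no genericity. It concerns three types with restricted menus, together with any further types that avoid two of their actions. Learning is complete under every prior with a density, although in the three-type economy every vector of shares belongs to a continuum of confounded beliefs.

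The reason is that an agent's own type is a draw from the unknown population. Once the history has linked the shares to the state, her type is also evidence about the state. After $n$ periods, sampling noise moves the estimated shares by about $n^{-1/2}$, and it moves them differently in the two states. The types therefore shift their behavior relative to one another. With two actions, one adjustment of the public belief can offset these shifts. With more actions it may be unable to do so, and a gap of order $n^{-1/2}$ opens between the two states' forecasts. Such gaps are not square-summable, so beliefs cannot settle short of the truth.

We also mark the limits of this mechanism. For specially constructed priors with densities, learning fails with two actions, with agents who ignore their own type, and on an open set of economies with $k\le T/2$. We do not determine the exact threshold between $T/2$ and $1+4T/5$.

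Our results differ from the positive results of Goeree, Palfrey, and Rogers [5] and Kartik, Lee, Liu, and Rappoport [6], where the distribution of preferences is known. Wang [7] removes confounded beliefs by adding exogenous public payoff shocks. Here nothing is added, and the confounded beliefs remain. Frick, Iijima, and Ishii [8] show that slightly misspecified type distributions can destroy learning, whereas our agents are correctly specified. Kaji, Kandori, and Yamamoto [9] show that a Bayesian who controls a Gaussian regression with a scalar outcome generically produces too little variation to learn its slope. We reach the opposite conclusion about the state, in a model where the outcome has several dimensions. The observation that one's own type is a legitimate sample from the population is due to Dawes [10]. Logarithmically divergent variation in an adaptive design appears in Lai and Robbins [11].

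Section II describes the model. Section III identifies confounded beliefs that cannot be limits and proves the two theorems. Section IV contains the negative results, and Section V concludes. A dimension count is deferred to the Appendix.

## II. The Model

### A. Agents and Observations

Agents $n=1,2,\ldots$ choose actions $a_n\in\{1,\ldots,k\}$ in turn, where $k\ge2$. Payoffs depend on one's own action, on a state $\theta\in\{0,1\}$, and on one's type $t_n\in\{1,\ldots,T\}$, where $T\ge2$. The vector of type shares $\lambda$ lies in the open probability simplex $\Lambda\subset\mathbb R^T$. Given $(\theta,\lambda)$, types are independent with distribution $\lambda$.

The agents share a prior on $(\theta,\lambda)$. We say that it *has a density* if both states have positive probability and, given either state, $\lambda$ has a Lebesgue density on $\Lambda$. This is assumed throughout. The density need not be smooth or positive, and $\theta$ and $\lambda$ may be independent or correlated.

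Each agent receives a private signal, which we identify with its log-likelihood ratio $s$. Given the state, the shares, and the types, signals are independent. The signal of type $t$ has a positive continuous density $g_t(s)$ in state $0$, and hence density $e^sg_t(s)$ in state $1$. In particular, private beliefs are unbounded. An agent observes her type, her signal, and all earlier actions.

We write $\mathcal F_n=\sigma(a_1,\ldots,a_n)$ and $\mathbb P_\theta=\mathbb P(\cdot\mid\theta)$. The unit vector of action $a$ is $e_a$, and $z_n=e_{a_n}$. The subspaces of $\mathbb R^T$ and $\mathbb R^k$ whose coordinates sum to zero are denoted by $H$ and $E$. Division of vectors is coordinatewise.

### B. Solution Concept and Learning

We consider Perfect Bayesian Equilibrium. We assume that no type has two actions with identical payoffs. The optimal action of type $t$ is then a step function of her posterior log-odds on $\theta=1$, with *cutoffs* $\tau_{t,1}<\tau_{t,2}<\cdots$. She *uses* an action if it is optimal on a nondegenerate interval. We assume that every action is used by some type. Ties have probability zero, so equilibrium behavior is almost surely unique.

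Let $q_n=\mathbb P(\theta=1\mid\mathcal F_n)$. This bounded martingale has a limit $q_\infty$.

*Definition 1:* Learning is *complete* if $q_\infty=\theta$ almost surely.

Equivalently, the event $\mathcal C=\{0<q_\infty<1\}$ has probability zero. Under complete learning, the agents' own posteriors also converge to the truth in probability, since they know the public history.

### C. Generic Signal Structures

Let $\mathcal G$ be the set of profiles $(g_1,\ldots,g_T)$ of positive $C^\infty$ functions with $\int g_t=\int e^sg_t=1$. We give it the topology of locally uniform convergence of all derivatives. It is a $G_\delta$ subset of a Fréchet space, so it is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets. Residual sets are therefore dense.

## III. Main Results: Confounded Beliefs and Complete Learning

### A. Equilibrium Strategies

Define
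$$\ell_n=\log\frac{q_n}{1-q_n},\qquad m_n^\theta=\mathbb E_\theta[\lambda\mid\mathcal F_n].$$
We call $x_n=(\ell_n,m_n^0,m_n^1)$ the *social belief*. It lies in the convex set $\mathcal X=\mathbb R\times\Lambda\times\Lambda$. At a social belief $x=(\ell,m^0,m^1)$, the next agent has type $t$ with probability $m^\theta(t)$ in state $\theta$. After seeing her type, her log-odds are
$$u_t=\ell+\log\frac{m^1(t)}{m^0(t)}.\tag{1}$$
She then compares $u_t+s$ with her cutoffs.

The information sets in [4] contain the agent's type, but the decision rule derived there omits the second term of (1). That term is required by Bayes' rule, and Proposition 3 will show that it matters.

Let $\psi_\theta^t(u_t)$ be the distribution of the action of type $t$ in state $\theta$. Let $\Psi_\theta(x)$ be the $k\times T$ matrix with these columns. The difference between the two states' forecasts of the next action is
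$$D(x)=\Psi_1(x)m^1-\Psi_0(x)m^0\in E.$$

*Definition 2:* A social belief $x$ is *confounded* if $D(x)=0$.

The function $D$ is continuously differentiable. In a direction $Y=(y,v^0,v^1)\in\mathbb R\times H\times H$, its derivative is
$$D'(x)Y=\Psi_1v^1-\Psi_0v^0+\sum_tG_tU_t(Y),\tag{2}$$
where
$$U_t(Y)=y+\frac{v^1(t)}{m^1(t)}-\frac{v^0(t)}{m^0(t)}$$
is the change in $u_t$. The vector $G_t=m^1(t)(\psi_1^t)'-m^0(t)(\psi_0^t)'$ equals
$$G_t=m^0(t)\sum_i g_t(\tau_{t,i}-u_t)\,\big(e^{\tau_{t,i}-\ell}-1\big)\,b_{t,i}.\tag{3}$$
Here $b_{t,i}$ is the unit vector of the action just above $\tau_{t,i}$ minus that of the action just below it.

### B. Social Belief Process

Write $\Psi_n^\theta=\Psi_\theta(x_n)$, and let
$$p_n=q_n\Psi_n^1m_n^1+(1-q_n)\Psi_n^0m_n^0$$
be the distribution of $a_{n+1}$ given $\mathcal F_n$. On $\mathcal F_\infty$, the densities of $\mathbb P_1$ and $\mathbb P_0$ with respect to $\mathbb P$ are $q_\infty/q_0$ and $(1-q_\infty)/(1-q_0)$. The three measures are therefore equivalent on $\mathcal C$. For functions of the history, convergence in probability on $\mathcal C$ means the same under each of them.

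Define
$$\beta_n^\theta=\mathbb E_\theta|\Psi_n^\theta(\lambda-m_n^\theta)|^2,\qquad \delta_n=\mathbb E\big[q_n^2(1-q_n)^2|D(x_n)|^2\big].$$

*Lemma 1:* We have $\sum_{i<n}\beta_i^\theta\le2T\log(n+1)$ and $\sum_n\delta_n\le1$. On $\mathcal C$, almost surely, $\sum_n|D(x_n)|^2<\infty$ and $x_n$ converges to a confounded belief $x_\infty\in\mathcal X$. Moreover,
$$\Psi_\infty^\theta(\lambda-m_\infty^\theta)=0\quad\mathbb P_\theta\text{-almost surely on }\mathcal C.\tag{4}$$

*Proof:* By Pinsker's inequality and the chain rule, $\sum_{i<n}\beta_i^\theta$ is at most twice the mutual information, under $\mathbb P_\theta$, between $\lambda$ and the first $n$ actions. These actions depend on $\lambda$ only through the numbers of agents of each type. That vector takes at most $(n+1)^T$ values, which gives the first bound.

If $a_{n+1}=a$, Bayes' rule gives
$$q_{n+1}-q_n=q_n(1-q_n)\,\frac{D(x_n)(a)}{p_n(a)}.$$
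Hence $\delta_n\le\mathbb E(q_{n+1}-q_n)^2$, which gives the second bound and the summability on $\mathcal C$. Under $\mathbb P_\theta$, the martingale $m_n^\theta$ converges to $\mathbb E_\theta[\lambda\mid\mathcal F_\infty]\in\Lambda$. So $x_n$ converges in $\mathcal X$ on $\mathcal C$, and $D(x_\infty)=0$. Finally, $\liminf\beta_n^\theta=0$, and Fatou's lemma gives (4). ■

On $\mathcal C$, the limit $p_\infty=\Psi_\infty^0m_\infty^0=\Psi_\infty^1m_\infty^1$ has positive coordinates, because every action is used.

The next lemma says that, in each state, the current estimate of the shares fits past actions with an error smaller than the sampling noise. Call a sequence of weights $w_n\in\mathbb R^k$ *$\theta$-admissible* if it is adapted to $(\mathcal F_n)$, is uniformly bounded, and converges on $\mathcal C$ to a limit of the form
$$w_\infty=\Psi_\infty^\theta v/p_\infty+c\mathbf 1,$$
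where $v\in H$ and $c\in\mathbb R$ may be random. For such weights, put
$$M_n(\mu)=\sum_{i<n}w_i\cdot(z_{i+1}-\Psi_i^\theta\mu).$$

*Lemma 2:* For $\theta$-admissible weights, $M_n(m_n^\theta)/\sqrt n\to0$ in probability on $\mathcal C$.

*Proof:* We integrate by parts against the prior, as in the proof of the van Trees inequality [12]. Work under $\mathbb P_\theta$ and drop $\theta$ from the notation. Take $v$ to be $\mathcal F_\infty$-measurable. Fix $K$, let $\mathcal A=\mathcal C\cap\{|v|\le K\}$, and reset $v$ to zero off $\mathcal A$. With $\underline n=\lfloor n^{1/3}\rfloor$, put
$$\chi_n=\mathbb P(\mathcal A\mid\mathcal F_{\underline n}),\qquad v_n=\mathbb E[v\mid\mathcal F_{\underline n}].$$
Then $\chi_n\to\mathbb I_{\mathcal A}$ and $v_n\to v$ almost surely.

The likelihood of the history is the polynomial $L_n(\lambda)=\prod_{i<n}z_{i+1}\cdot\Psi_i\lambda$. Let $S_n\in H$ be the gradient of $\log L_n$ along $H$ at the true $\lambda$. Conditional on $\lambda$, both $M_n(\lambda)$ and $S_n$ are martingales. Their increments are bounded by $C$ and $C/\min_t\lambda(t)$, for a constant $C$. Since $\Psi_iv_n\in E$,
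$$R_n:=\chi_nM_n(\lambda)-v_n\cdot S_n=\sum_{i<n}\Big(\chi_nw_i-\frac{\Psi_iv_n}{\Psi_i\lambda}\Big)\cdot(z_{i+1}-\Psi_i\lambda).$$

The terms with $i\ge\underline n$ are martingale differences given $\lambda$, and the largest of their absolute values tends to zero almost surely. Indeed, off $\mathcal A$ the first factor tends to zero. On $\mathcal A$ it tends to $c\mathbf 1$ by (4), while the second factor lies in $E$. Let $\Lambda_\eta=\{\lambda\in\Lambda:\min_t\lambda(t)>\eta\}$. All terms are uniformly bounded when $\lambda\in\Lambda_\eta$, and the first $\underline n$ of them contribute $o(\sqrt n)$. Therefore
$$\mathbb E[R_n^2;\ \lambda\in\Lambda_\eta]=o(n).$$

Let $\sigma_n$ be the sign of $M_n(m_n)$, and define the $H$-valued polynomial
$$\Phi_n(\lambda)=\mathbb E[\sigma_nv_n\mid\lambda]=\sum_{\text{histories}}\sigma_nv_nL_n(\lambda).$$
Then $|\Phi_n|\le K$, and $\operatorname{div}\Phi_n=\mathbb E[\sigma_nv_n\cdot S_n\mid\lambda]$ is bounded in absolute value by $C_\eta\sqrt n$ on $\Lambda_\eta$. Let $\pi$ be the prior density of $\lambda$ in the given state. Because $M_n(\cdot)$ is affine with $\mathcal F_n$-measurable coefficients,
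$$\begin{aligned}\mathbb E\big[\chi_n|M_n(m_n)|\big]&=\mathbb E[\sigma_n\chi_nM_n(\lambda)]\\&\le C\sqrt n\,\mathbb P(\lambda\notin\Lambda_\eta)+o(\sqrt n)+\int_{\Lambda_\eta}\pi\operatorname{div}\Phi_n .\end{aligned}$$
For any smooth $f$ with compact support in $\Lambda_\eta$, integration by parts bounds the integral by
$$K\|\nabla f\|_{L^1}+C_\eta\sqrt n\,\|\pi-f\|_{L^1(\Lambda_\eta)}.$$
Divide by $\sqrt n$. Let $n\to\infty$, then $f\to\pi$ in $L^1(\Lambda_\eta)$, and then $\eta\to0$. This gives $\mathbb E[\chi_n|M_n(m_n)|]=o(\sqrt n)$. Since $\chi_n\to1$ on $\mathcal A$ and $K$ is arbitrary, the lemma follows. ■

### C. Asymptotic Beliefs

We now follow the social belief across a window of time from $n$ to $n'=n+h$. Its rescaled displacement and the rescaled sampling noise are
$$Y=(y,v^0,v^1)=\frac n{\sqrt h}(x_{n'}-x_n),\qquad\xi=\frac1{\sqrt h}\sum_{n\le i<n'}(z_{i+1}-p_i).$$
The vector $\xi$ lies in $E$. It is a normalized sum of bounded martingale differences, so its fourth moment is bounded uniformly over windows.

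*Lemma 3:* Given finitely many admissible sequences of weights, there is a deterministic sequence of windows, with $n\to\infty$, along which the following hold.

(a) On $\mathcal C$, $JY\to0$ in probability, where $J$ is the average of $D'$ over the segment from $x_n$ to $x_{n'}$. In addition, $J\to D'(x_\infty)$.

(b) On $\mathcal C$, for each of the given $\theta$-admissible sequences,
$$\frac1n\sum_{i<n}w_i\cdot\Psi_i^\theta v^\theta-w_\infty\cdot\xi\to0\quad\text{in probability.}$$

(c) Let $\zeta$ be a bounded $\mathcal F_\infty$-measurable vector in $E$ that vanishes off $\mathcal C$. If $\zeta\cdot\xi\to0$ in probability, then $\zeta=0$ almost surely.

*Proof:* Fix an integer $j\ge1$, let $h=\lceil n/j\rceil$, and put
$$B_n=\sum_{n\le i<n'}(\beta_i^0+\beta_i^1)+jn(\delta_n+\delta_{n'}).$$
A window contains $i$ only if $i/(1+1/j)<n\le i$. The sum of $1/n$ over these $n$ is at most $1/j+O(1/i)$. Lemma 1 therefore gives
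$$\limsup_{L\to\infty}\frac1{\log L}\sum_{n\le L}\frac{B_n}n\le\frac{4T}j .$$
So $B_n\le5T/j$ for infinitely many $n$. By Lemma 2, we can choose such an $n\ge j^2$ so that, for each given sequence of weights,
$$\mathbb P\Big(\mathcal C\cap\Big\{|M_n(m_n^\theta)|+|M_{n'}(m_{n'}^\theta)|>\sqrt n/j\Big\}\Big)\le1/j.\tag{5}$$
This defines the $j$th window. All limits below are taken as $j\to\infty$.

For (a), note that $JY=(n/\sqrt h)\big(D(x_{n'})-D(x_n)\big)$, and that
$$(n^2/h)(\delta_n+\delta_{n'})\le B_n\to0.$$
The convergence of $J$ follows from the continuity of $D'$.

For (b), the definition of $M_n$ gives
$$\frac{M_{n'}(m_{n'}^\theta)-M_n(m_n^\theta)}{\sqrt h}=-\frac1n\sum_{i<n}w_i\cdot\Psi_i^\theta v^\theta+\frac1{\sqrt h}\sum_{n\le i<n'}w_i\cdot(z_{i+1}-\Psi_i^\theta m_{n'}^\theta).$$
The left side tends to zero in probability on $\mathcal C$ by (5). In the last sum, write
$$z_{i+1}-\Psi_i^\theta m_{n'}^\theta=(z_{i+1}-p_i)+(p_i-\Psi_i^\theta m_i^\theta)+\Psi_i^\theta(m_i^\theta-m_{n'}^\theta).$$
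We treat the three parts in reverse order.

- By the Cauchy–Schwarz and Jensen inequalities, the contribution of the third part has $\mathbb P_\theta$-second moment at most $C\sum_{n\le i<n'}\beta_i^\theta\to0$.
- The contribution of the second part is at most $C(\sum_{i\ge n}|D(x_i)|^2)^{1/2}$, which tends to zero on $\mathcal C$.
- In the first part we may replace $w_i$ by $w_n$. Indeed, the error multiplied by $\mathbb P(\mathcal C\mid\mathcal F_n)$ has second moment at most $C\,\mathbb E[\mathbb P(\mathcal C\mid\mathcal F_n)\sup_{i\ge n}|w_i-w_n|^2]\to0$. What remains is $w_n\cdot\xi$, and $(w_n-w_\infty)\cdot\xi\to0$ in probability on $\mathcal C$.

For (c), let $\zeta_n=\mathbb E[\zeta\mid\mathcal F_n]$. Then $\zeta_n\to\zeta$, so $\zeta_n\cdot\xi\to0$ in probability. The bound on fourth moments makes this convergence hold in $L^2$. On the other hand,
$$\mathbb E(\zeta_n\cdot\xi)^2=\frac1h\sum_{n\le i<n'}\mathbb E\big[\operatorname{Var}_{a\sim p_i}\zeta_n(a)\big]\longrightarrow\mathbb E\big[\mathbb I_{\mathcal C}\operatorname{Var}_{a\sim p_\infty}\zeta(a)\big].$$
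Since $p_\infty$ is positive, the coordinates of $\zeta$ are almost surely equal. They sum to zero, so $\zeta=0$. ■

Parts (a) and (b) impose two requirements on a limit. The estimates must absorb the sampling noise, and the two states' forecasts must continue to agree. To express this, consider a confounded belief $x$ with common forecast $p$. Let $\Pi_\theta$ be the orthogonal projection of $E$ onto $\Psi_\theta H$ for the inner product $\langle\alpha,\alpha'\rangle=\sum_a\alpha(a)\alpha'(a)/p(a)$. For $\xi\in E$, consider the linear system in $Y=(y,v^0,v^1)$ given by
$$D'(x)Y=0,\qquad\Psi_0v^0=\Pi_0\xi,\qquad\Psi_1v^1=\Pi_1\xi.\tag{6}$$

*Definition 3:* A confounded belief is *fragile* if (6) has only the zero solution for $\xi=0$, and has no solution for some $\xi\in E$.

*Proposition 1:* Under every prior with a density, the probability that $\mathcal C$ occurs and $x_\infty$ is fragile is zero.

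*Proof:* For each state $\theta$ and each $\bar v$ in a basis of $H$, take the weights
$$w_i=\big(\min_tm_i^\theta(t)\big)\,\frac{\Psi_i^\theta\bar v}{\Psi_i^\theta m_i^\theta}.$$
They are bounded by $|\bar v|$ and are $\theta$-admissible. Write (6) at $x_\infty$ as $\mathcal LY=\mathcal R\xi$. Lemma 3(b) gives
$$\langle\Psi_\infty^\theta\bar v,\ \Psi_\infty^\theta v^\theta-\xi\rangle=o(1)(1+|Y|),$$
where $o(1)$ denotes a term that tends to zero in probability on $\mathcal C$. The vectors $\Psi_\infty^\theta\bar v$ span $\Psi_\infty^\theta H$. Together with Lemma 3(a), this yields
$$|\mathcal LY-\mathcal R\xi|=o(1)(1+|Y|).$$

On the event that $x_\infty$ is fragile, $\mathcal L$ is injective. Since $\xi$ is bounded in probability, so is $Y$, and hence $\mathcal LY-\mathcal R\xi\to0$. It follows that the distance from $\xi$ to the subspace
$$\Xi=\{\xi'\in E:\mathcal R\xi'\in\operatorname{range}\mathcal L\}$$
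tends to zero in probability on this event. Fragility also means that $\Xi\ne E$. Let $\zeta\in E$ be a measurably chosen unit vector orthogonal to $\Xi$ on this event, and zero elsewhere. Then $\zeta\cdot\xi\to0$ in probability, so the event is null by Lemma 3(c). ■

With two actions, no belief is fragile. The first condition of Definition 3 forces $\partial D/\partial\ell\ne0$. As $E$ is one-dimensional, $y$ alone can then satisfy the first equation in (6), whatever $v^0$ and $v^1$ are.

### D. Complete Learning

With enough actions, the confounded beliefs that are not fragile are too few to matter. The following lemma is proved in the Appendix.

*Lemma 4:* Suppose that $k\ge1+4T/5$, that every type uses all $k$ actions, and that the $T(k-1)$ cutoffs are distinct. For a residual set of profiles in $\mathcal G$, the confounded beliefs that are not fragile are covered by countably many smooth submanifolds $\mathcal S\subset\mathcal X$ with the following property. For some state $\theta$, the kernel of $\Psi_\theta(x)$ in $H$ has a constant dimension $\kappa$ on $\mathcal S$, and
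$$\dim\mathcal S+\kappa<T-1.$$

*Theorem 1:* Suppose that $k\ge1+4T/5$, that every type uses all $k$ actions, and that the $T(k-1)$ cutoffs are distinct. There is a residual set of signal profiles in $\mathcal G$ for which learning is complete under every prior with a density.

*Proof:* Take a profile given by Lemma 4. By Lemma 1 and Proposition 1, on $\mathcal C$ the limit $x_\infty$ almost surely lies in one of the manifolds $\mathcal S$. Fix one of them, with its state $\theta$, and let
$$Z=\{m^\theta+v:\ x\in\mathcal S,\ v\in H,\ \Psi_\theta(x)v=0\}.$$
This set is the smooth image of a manifold of dimension $\dim\mathcal S+\kappa<T-1$. It therefore meets $\Lambda$ in a Lebesgue null set. By (4), $x_\infty\in\mathcal S$ implies $\lambda\in Z$, almost surely under $\mathbb P_\theta$. Hence $\mathcal C\cap\{x_\infty\in\mathcal S\}$ is $\mathbb P_\theta$-null, and so it is $\mathbb P$-null. Summing over $\mathcal S$ gives $\mathbb P(\mathcal C)=0$. ■

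The residual set does not depend on the prior, and no bound on preference heterogeneity is needed. For the two types of [4], any number of actions $k\ge3$ suffices.

Genericity in Theorem 1 is over type-specific signals. The next result holds for all signal densities, including a density common to all types, and for any number of types. It concerns a *ladder*, consisting of three types:

- Type 1 always takes action 1.
- Type 2 takes action 2 if her log-odds exceed $\tau_2$, and action 1 otherwise.
- Type 3 takes action 3 if her log-odds exceed $\tau_3\ge\tau_2$, and action 2 otherwise.

For example, actions may be ratings, given by reviewers who are never satisfied, demanding, or generous.

*Theorem 2:* Suppose that types 1, 2, and 3 form a ladder, and that no other type uses action 2 or action 3. For all positive continuous signal densities and every prior with a density, learning is complete.

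*Proof:* We work on $\mathcal C$, with all coefficients evaluated at $x_\infty$ and with $p=p_\infty$. For $t\in\{2,3\}$, let $\alpha_t^\theta$ be the probability that type $t$ takes action $t$ in state $\theta$. Since $s$ is a log-likelihood ratio, $0<\alpha_t^0<\alpha_t^1<1$. In both states,
$$p(3)=m^\theta(3)\alpha_3^\theta,\qquad p(2)=m^\theta(2)\alpha_2^\theta+m^\theta(3)(1-\alpha_3^\theta).\tag{7}$$
Type 3 takes action 3 exactly when $s>\tau_3-u_3$, so $\alpha_3^1>e^{\tau_3-u_3}\alpha_3^0$. By (1) and the first equation in (7), this gives $\ell>\tau_3\ge\tau_2$. Hence, by (3),
$$G_2=\gamma_2(e_2-e_1),\qquad G_3=\gamma_3(e_3-e_2),\qquad\gamma_2\gamma_3\ne0.$$

The constant weights $e_2$ and $e_3$ are admissible in both states. To see this, note that the first three columns of $\Psi_\theta$ span $e_1,e_2,e_3$. So for $a\in\{2,3\}$ we have $e_a=\Psi_\theta\mu$ for some $\mu$ whose coordinates sum to one. Then $v=p(a)(\mu-m^\theta)$ lies in $H$ and satisfies $\Psi_\theta v/p=e_a-p(a)\mathbf 1$.

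For these weights, Lemma 3(b) is a triangular system in $v^\theta(2)$ and $v^\theta(3)$ alone, and its matrix has a nonsingular limit. These variables are therefore bounded in probability, and
$$\alpha_3^\theta v^\theta(3)=\xi(3)+o(1),\qquad\alpha_2^\theta v^\theta(2)+(1-\alpha_3^\theta)v^\theta(3)=\xi(2)+o(1).\tag{8}$$

Coordinates 2 and 3 of $D$ depend only on $\ell$ and on the estimated shares of types 2 and 3. By (2), (8), and Lemma 3(a), coordinate 3 gives $\gamma_3U_3=o(1)(1+|y|)$. Thus $y$ is bounded in probability and $U_3=o(1)$. Coordinate 2 then gives $\gamma_2U_2-\gamma_3U_3=o(1)$, so $U_2=o(1)$ as well.

Put $\rho_\theta=(1-\alpha_3^\theta)/\alpha_3^\theta$. By (7) and (8),
$$\frac{v^\theta(3)}{m^\theta(3)}=\frac{\xi(3)}{p(3)}+o(1),\qquad\frac{v^\theta(2)}{m^\theta(2)}=\frac{\xi(2)-\rho_\theta\xi(3)}{p(2)-\rho_\theta p(3)}+o(1).$$
Consequently,
$$U_2-U_3=\frac{(\rho_1-\rho_0)\,[\,p(3)\xi(2)-p(2)\xi(3)\,]}{[\,p(2)-\rho_0p(3)\,]\,[\,p(2)-\rho_1p(3)\,]}+o(1).$$
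Since $\rho_1\ne\rho_0$, we conclude that $p(3)\xi(2)-p(2)\xi(3)\to0$ in probability on $\mathcal C$. This is a nonzero linear functional of $\xi\in E$ with bounded coefficients. Lemma 3(c) now gives $\mathbb P(\mathcal C)=0$. ■

Theorem 2 places no further restriction on the rest of the population. Any economy can be made to learn by adding a ladder with two new actions, however small its share, as long as the enlarged prior has a density.

## IV. Identification and the Limits of Learning

We first check that the two theorems do not work by eliminating confounded beliefs. We use two elementary facts. First, any increasing list of cutoffs arises from some payoffs, so for given $u_t$ and $\theta$ we can make $\psi_\theta^t(u_t)$ any positive probability vector. Second, if finitely many vectors positively span a space, then so do all nearby vectors, and they satisfy a linear relation with strictly positive coefficients. Let $\bar e$ be the uniform distribution on actions, and let $\hat e_a=(e_a+\bar e)/2$.

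*Proposition 2:* (i) In an economy consisting only of a ladder, every $\lambda\in\Lambda$ equals $m^0$ for a continuum of confounded beliefs. (ii) If $T>k$, confounded beliefs exist for a nonempty open set of cutoffs and signal profiles in which every type uses every action.

*Proof:* Given $\ell$, $m^0\in\Lambda$, and numbers $u_t$, set $m^1(t)=m^0(t)e^{u_t-\ell}$. This defines a confounded belief whenever
$$\sum_tm^0(t)\big(e^{u_t-\ell}\psi_1^t(u_t)-\psi_0^t(u_t)\big)=0.\tag{9}$$
Indeed, summing the coordinates of (9) shows that $m^1\in\Lambda$.

For (i), let $m^0=\lambda$ and choose $u_3$ arbitrarily. Coordinate 3 of (9) determines $\ell$, and $\ell>\tau_3$ as in the proof of Theorem 2. For $t\in\{2,3\}$, the contribution of type $t$ to coordinate $t-1$ is negative, because
$$e^{u_t}(1-\alpha_t^1)<e^{\tau_t}(1-\alpha_t^0)<e^\ell(1-\alpha_t^0).$$
The contribution of type 2 to coordinate 2 tends to $0$ as $u_2\to-\infty$ and to $+\infty$ as $u_2\to+\infty$. So some $u_2$ makes coordinate 2 vanish. In the same way, some $u_1$ makes coordinate 1 vanish.

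For (ii), let $\ell=0$. For $t\le k$, take $u_t=L$ and $\psi_1^t(u_t)=\hat e_t$. For $t>k$, take $u_t=-L$ and $\psi_0^t(u_t)=\bar e$. As $L\to\infty$, positive multiples of the vectors in parentheses in (9) tend to $\hat e_1,\ldots,\hat e_k$ and $-\bar e$. These limits positively span $\mathbb R^k$. Hence (9) has a solution $m^0\in\Lambda$ for large $L$, and also for all nearby cutoffs and signals. ■

At a confounded belief, a posterior supported on the two points $(0,m^0)$ and $(1,m^1)$ would never move again. The theorems say that, under their hypotheses, a prior with a density almost surely does not approach such a belief. The next proposition shows that some restrictions of this kind are needed.

*Proposition 3:* In each of the following cases, there is a prior with a density under which $q_n$ remains in a fixed compact subset of $(0,1)$ along every history.

(i) There are two actions, and only types 1 and 2 of a ladder are present. The signals are arbitrary.

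(ii) The economy consists of a ladder, but agents ignore the information in their own type and use $u_t=\ell$. The signals are arbitrary.

(iii) $T\ge2k$, every type uses every action, and the cutoffs and signal profile belong to a certain nonempty open set.

*Proof:* For (i), fix $u_2$, which determines $\alpha_2^0<\alpha_2^1$. Draw $\varphi$ uniformly from $(0,\alpha_2^0)$, independently of $\theta$, and set $\lambda(2)=\varphi/\alpha_2^\theta$. Let the prior odds on $\theta=1$ be $e^{u_2}\alpha_2^1/\alpha_2^0$. As long as type 2 acts on the log-odds $u_2$, action 2 has probability $\varphi$ in both states. So $q_n=q_0$, and $m_n^1(2)/m_n^0(2)=\alpha_2^0/\alpha_2^1$. By (1), type 2 again acts on $u_2$, and the claim follows by induction.

For (ii), fix $\ell$. Both matrices $\Psi_\theta$ are invertible. The sets $\Psi_0\Lambda$ and $\Psi_1\Lambda$ share the open set of positive distributions $p$ for which $p(2)$ and $p(3)/p(2)$ are small. Draw $p$ from a density on this set, independently of $\theta$. Set $\lambda=\Psi_\theta^{-1}p$, and let the prior log-odds be $\ell$. By induction, $q_n=q_0$ for all $n$.

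For (iii), take $u_t=-L$ and $\psi_0^t(u_t)=\hat e_t$ for $t\le k$. Take $u_t=L$ and $\psi_1^t(u_t)=\hat e_{t-k}$ for $k<t\le2k$, and $u_t=0$ for any remaining types. For an action distribution $p$, consider the vectors
$$\big(\psi_0^t(u_t)-p,\ e^{u_t}(\psi_1^t(u_t)-p)\big)\in E\times E.$$
At $p=\bar e$, positive multiples of the first $2k$ of them tend, as $L\to\infty$, to $(\hat e_a-\bar e,0)$ and $(0,\hat e_a-\bar e)$. These limits positively span $E\times E$. Fix a large $L$ and any sufficiently close cutoffs and signals. For $p$ in a small closed ball around $\bar e$, there are then continuous functions $X_t(p)>0$ with
$$\sum_te^{\theta u_t}X_t(p)\big(\psi_\theta^t(u_t)-p\big)=0,\qquad\theta\in\{0,1\}.$$

Let $\mu^\theta(p)\in\Lambda$ be proportional to $(e^{\theta u_t}X_t(p))_t$. Then $\Psi_\theta\mu^\theta(p)=p$, and the spanning property gives $\Psi_\theta H=E$. Draw $(\theta,p)$ with density proportional to $\sum_te^{\theta u_t}X_t(p)$. Set $\lambda=\mu^\theta(p)+v$, where $v$ is uniform on a small ball centered at zero in the kernel of $\Psi_\theta$. By Fubini's theorem, this prior has a density.

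If the first $n$ agents acted on the log-odds $(u_t)$, then
$$\mathbb P(\theta,\ t_{n+1}=t\mid\mathcal F_n)\ \propto\ e^{\theta u_t}\int X_t(p)\prod_{i\le n}p(a_i)\,dp.$$
So agent $n+1$ also acts on $(u_t)$. By induction this holds for every $n$, and $|\ell_n|\le L$. ■

The priors in Proposition 3 are specially constructed and correlate $\lambda$ with $\theta$. They show that the conclusions of Theorems 1 and 2, which cover every prior with a density, fail in these cases. They do not show that failure is typical there.

## V. Conclusions

Unknown type shares create confounded beliefs, but their existence does not decide whether a society learns. A limit belief must remain confounded while the estimates in both states respond to sampling noise. We showed that this second requirement can exclude all limits short of the truth when the prior has a density. It does so for generic type-specific signals when all types use all actions, with distinct cutoffs, and $k\ge1+4T/5$. It does so for all signals in our model when the economy contains a ladder whose upper two actions no other type uses.

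When all types use all actions, the number of actions needed for such a generic guarantee grows linearly with the number of types. The range $T/2<k<1+4T/5$ remains open for $k\ge3$, including the cases $T=k=3$ and $T=k=4$. So does the analogue of Theorem 1 for a signal distribution common to all types.

## Appendix: Genericity of Fragile Beliefs

This Appendix proves Lemma 4. We use the following standard facts [13], [14].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and they are finite unions of smooth manifolds.
- A semialgebraic map does not increase dimension. The dimension of its domain is at most that of its image plus the largest dimension of a fiber.
- If a smooth finite-dimensional family of maps is jointly a submersion, then almost every member is transverse to a given submanifold.
- Among $a\times b$ matrices, those of rank $\varrho$ have codimension $(a-\varrho)(b-\varrho)$.

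Put $d=T-1$, $N=k-1$, and $r=T-k=d-N$. The hypothesis on $k$ says that $N\ge4r+4$. Since $T\ge2$, it also implies $N\ge2$.

*Step 1: The space of coefficients.* Whether $x$ is confounded or fragile depends only on the list $(m^0,m^1,\Psi_0,\Psi_1,G)$. Let $\mathcal J$ be the manifold of all lists in which $m^\theta\in\Lambda$, the columns of $\Psi_\theta$ sum to one, $\Psi_\theta m^\theta$ is positive, and $G\in E^T$. On $\mathcal J$, define $D'$ by (2).

The map $v\mapsto v/m^\theta$ identifies $H$ with $V=\mathbb R^T/\mathbb R\mathbf 1$. Let $A_\theta:V\to E$ be the map induced by $\Psi_\theta$. Given $m^\theta$, the pair $(\Psi_\theta m^\theta,A_\theta)$ is a free system of coordinates for $\Psi_\theta$.

Let $\mathcal B(\kappa_0,\kappa_1)\subset\mathcal J$ be the semialgebraic set of lists that are confounded, are not fragile, and satisfy $\dim\ker A_\theta=\kappa_\theta$. Necessarily $\kappa_\theta\ge\max\{r,0\}$. Write $\kappa=\min\{\kappa_0,\kappa_1\}$. We claim that
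$$\operatorname{codim}\mathcal B(\kappa_0,\kappa_1)\ge N+r+2+\kappa.\tag{10}$$

Confounding has codimension $N$, and the two rank conditions add $\sum_\theta\kappa_\theta(\kappa_\theta-r)$. If $r\le-2$, this already gives (10). From now on, let $r\ge-1$.

*Step 2: The cost of not being fragile.* We show that the failure of fragility adds at least $N-1-\kappa_0-\kappa_1$ to the codimension. We may assume that this number is positive. As $d\ge N-1$, both maps $A_\theta$ are then nonzero. Fix $m^0$, $m^1$, the common forecast $p$, and the ranges of $A_0$ and $A_1$. These data determine the projections $\Pi_\theta$. Choose $\xi\in E$ with $\Pi_0\xi\ne0$ and $\Pi_1\xi\ne0$.

Call $(A_0,A_1)$ *exceptional* if some nonzero $(\nu,c)\in V\times\mathbb R$ satisfies $A_\theta\nu=c\,\Pi_\theta\xi$ for both $\theta$. Such a pair $(\nu,c)$ must have $\nu\ne0$. It therefore imposes $2d-\kappa_0-\kappa_1$ independent affine conditions on the maps with the given ranges. Up to scale, $(\nu,c)$ varies in a family of dimension $d$. So the exceptional pairs have codimension at least
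$$d-\kappa_0-\kappa_1\ge N-1-\kappa_0-\kappa_1.$$

Now fix a pair that is not exceptional, and let
$$\mathcal Y=\{Y:\ \text{for some }c\in\mathbb R,\ \Psi_\theta v^\theta=c\,\Pi_\theta\xi\text{ for both }\theta\}.$$
This space has dimension $\kappa_0+\kappa_1+2$. The map $U=(U_t)_t$ is injective on it. Indeed, if $U(Y)=0$, then $v^0/m^0$ and $v^1/m^1$ define the same element $\nu\in V$. As the pair is not exceptional, $(\nu,c)=0$. Hence $v^0=v^1=0$, and then $y=0$.

By (2), the restriction of $D'$ to $\mathcal Y$ is therefore an affine function of $G$ that maps onto the space of all linear maps from $\mathcal Y$ to $E$. The vectors $G$ for which this restriction is not injective have codimension $N-\dim\mathcal Y+1=N-1-\kappa_0-\kappa_1$. For every other $G$, the list is fragile, because a nonzero solution of (6) for $0$, or any solution for $\xi$, would be a nonzero element of $\mathcal Y$ annihilated by $D'$. This proves the assertion of Step 2.

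Since $\kappa\le(\kappa_0+\kappa_1)/2$, the left side of (10) minus its right side is at least
$$\sum_\theta\kappa_\theta\big(\kappa_\theta-r-\tfrac32\big)+N-r-3.$$
If $r=-1$, both summands are nonnegative, and the expression is at least $N-2\ge0$. Suppose that $r\ge0$. A summand equals $-3r/2$ when $\kappa_\theta=r$, equals $-(r+1)/2$ when $\kappa_\theta=r+1$, and is positive for larger $\kappa_\theta$. Each is thus at least $-(3r+1)/2$, and the expression is at least $N-4r-4\ge0$. This proves (10).

*Step 3: Transversality.* A profile $g\in\mathcal G$ defines a smooth map $F_g:\mathcal X\to\mathcal J$. We show that this map is jointly a submersion in $x$ and in suitable perturbations of $g$.

Fix $x$ and $t$, and let $s_i=\tau_{t,i}-u_t$ for $i=1,\ldots,N$. These points are distinct. On smooth compactly supported functions $\omega$, the functionals
$$\int\omega,\qquad\int e^s\omega,\qquad\int_{s_i}^\infty\omega,\qquad\int_{s_i}^\infty e^s\omega,\qquad\omega(s_i)$$
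are linearly independent. Since type $t$ uses all actions, the vectors $b_{t,i}$ form a basis of $E$. Hence small compactly supported perturbations within $\mathcal G$ vary the columns $\psi_0^t$ and $\psi_1^t$ and the values $g_t(s_i)$ freely and independently, with $x$ held fixed.

By (3), these values control all the coordinates of $G$ in the bases $(b_{t,i})_i$, except a coordinate with $\tau_{t,i}=\ell$. There is at most one such coordinate, as the cutoffs are distinct. It is controlled by $\ell$, because $e^{\tau_{t,i}-\ell}-1$ has nonzero derivative. The coordinates $m^0$ and $m^1$ are part of $x$. The joint map is therefore a submersion. By compactness, a finite-dimensional family of small perturbations achieves this on a neighborhood of any given compact subset of $\mathcal X$.

Split each $\mathcal B(\kappa_0,\kappa_1)$ into finitely many smooth manifolds. Cover each of these, and $\mathcal X$, by countably many compact sets. For each pair of compact sets, the profiles for which $F_g$ is transverse to the manifold on that pair are dense, by the preceding paragraph. They also form an open set. Indeed, by Scheffé's lemma, convergence in $\mathcal G$ implies convergence of $g_t$ and $e^sg_t$ in $L^1$, and hence locally uniform convergence of $F_g$ and its derivative. So $F_g$ is transverse to all of the manifolds for a residual set of profiles.

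For such a profile, the preimage $\mathcal S$ of each manifold is either empty or a smooth submanifold of $\mathcal X$. Since $\dim\mathcal X=2d+1$, (10) gives
$$\dim\mathcal S\le2d+1-(N+r+2+\kappa)=d-1-\kappa.$$
Choosing the state $\theta$ with $\kappa_\theta=\kappa$ completes the proof of Lemma 4. ■
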